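\documentclass[11pt,a4paper]{article}
\title{Setwise Limits Inherit All Recurring Conditional\\ Independences Only Under Total Variation Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cd}{\,|\,}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathbb{F}}
\renewcommand{\AA}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\maketitle

\begin{abstract}
Suppose that probability measures $P_n$ converge setwise to $P$, or that they converge weakly on a metric space and that $P$ and all $P_n$ are atomless. We show that $P$ inherits every conditional independence of $\sigma$-algebras that holds under infinitely many $P_n$ if and only if the convergence is in total variation. More precisely, for every such sequence, the largest violation of these relations under $P$ equals the upper limit of the squared Hellinger distance between $P_n$ and $P$, up to universal constant factors. In the atomless case, the corresponding property for unconditional independence is equivalent to setwise convergence.
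\end{abstract}

\section{Introduction}
\citet{lauritzen:24} proves that conditional independence passes to limits in total variation. It can be lost in weak limits \citep[pp.~38--39]{lauritzen:96} and even in setwise limits \citep[Lemma~4.4]{sutherland:26}. For a fixed triple of random variables in Polish spaces, weak convergence suffices under further conditions on one of the conditional distributions, such as convergence in the topology of information \citep{hellwig:96,barbie:14} or equicontinuity \citep{boeken:26}.

These works give sufficient conditions and specially constructed counterexamples. We show that \emph{every} sequence that converges setwise, but not in total variation, has a subsequence that is a counterexample for suitable $\sigma$-algebras. The same is true for weak convergence of atomless measures to an atomless limit. In both cases we determine, up to constant factors, how much dependence the limit can create. Lauritzen's theorem is the case where our upper bound vanishes, and our lower bound supplies its converse.

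\section{Preliminaries}
All measures are finite and defined on an arbitrary measurable space $(\Omega,\FF)$, and all sets and partitions are measurable. Expectations under the probability measures $P$ and $P_n$ are written $\E$ and $\E_n$. We say that $P_n\to P$ \emph{on} a class of sets if $P_n(F)\to P(F)$ for each $F$ in the class, and \emph{setwise} if the class is $\FF$. Weak convergence on a metric space implies convergence on an algebra that generates the Borel sets, namely the algebra of $P$-continuity sets.

The total variation distance $\Vert P-Q\Vert=\sup_F|P(F)-Q(F)|$ and the affinity $\rho(P,Q)=\int\sqrt{\dd P\,\dd Q}$ of two probability measures satisfy
\begin{equation}\label{eq:lecam}
1-\rho(P,Q)\le \Vert P-Q\Vert\le\sqrt{1-\rho(P,Q)^2}.
\end{equation}
Here $1-\rho$ is the squared Hellinger distance. Restriction to a sub-$\sigma$-algebra can only increase $\rho$. We use the same notation for probability vectors.

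Conditional dependence of sub-$\sigma$-algebras of $\FF$ will be measured by the conditional coefficient of absolute regularity
$$
\beta_P(\AA,\BB\cd\HH)=\sup\frac12\sum_{i,j}\E\bigl|P(A_i\cap B_j\cd\HH)-P(A_i\cd\HH)P(B_j\cd\HH)\bigr|,
$$
where the supremum is over finite partitions $(A_i)$ in $\AA$ and $(B_j)$ in $\BB$. It vanishes exactly when $\AA\cip\BB\cd\HH$ under $P$. If $\AA=\sigma(A)$ and $\BB=\sigma(B)$, it is twice the expected absolute conditional covariance of $\one_A$ and $\one_B$.

We shall use five classical facts.
\begin{enumerate}
\item[(F1)] Let $\mu$ be atomless on $C$, let $g_1,\ldots,g_k\in L_1(\mu)$, and let $\varphi_1,\ldots,\varphi_m\ge0$ be measurable with sum $1$ on $C$. Then $C$ has a partition $C_1,\ldots,C_m$ with $\int_{C_j}g_i\,\dd\mu=\int_C\varphi_jg_i\,\dd\mu$ for all $i,j$. This form of Lyapunov's theorem is due to \citet{dww:51}.
\item[(F2)] A bounded sequence in $L_1(\mu)$ is relatively weakly compact if and only if it is uniformly integrable. Any bounded sequence has a subsequence $f_n$ for which there are disjoint sets $D_n$ such that $f_n\one_{\Omega\setminus D_n}$ is uniformly integrable and weakly convergent \citep{kadec:62}; see \citet[Section~5.2]{albiac:06}.
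\item[(F3)] Any sequence of non-negative functions that is bounded in $L_1(Q)$ has a stably convergent subsequence $f_n$. That is, there is a Markov kernel $\nu_\omega$ from $\Omega$ to $[0,\infty)$ such that, whenever $Q(G)>0$, the law of $f_n$ under $Q(\cdot\cd G)$ converges weakly to $\int\nu_\omega\,Q(\dd\omega\cd G)$; see \citet[Chapter~3]{hausler:15}.
\item[(F4)] For $x,y\in\mathbb{R}^m$ with equal sums, write $y\prec x$ if, for each $k$, the sum of the $k$ largest entries of $y$ is at most that of $x$. Then $y\prec x$ if and only if $y$ is a convex combination of permutations of $x$ \citep{rado:52}.
\item[(F5)] If $g_1,\ldots,g_k$ are continuous on $[0,1]^k$, with $g_i(t)<0$ when $t_i=0$ and $g_i(t)>0$ when $t_i=1$, then they have a common zero \citep{miranda:40}.
\end{enumerate}

\section{The main result}
For probability measures $P$ and $P_n$, $n=1,2,\ldots$, put
\begin{align*}
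h&=\limsup_{n\to\infty}\,\{1-\rho(P_n,P)\},\\
\Delta&=\sup\bigl\{\beta_P(\AA,\BB\cd\HH):\ \AA\cip\BB\cd\HH\text{ under $P_n$ for infinitely many $n$}\bigr\}.
\end{align*}
By (\ref{eq:lecam}), $h=0$ means convergence in total variation. Passing to a subsequence cannot increase $\Delta$, so we may do this freely when bounding $\Delta$ from below.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $P_n\to P$ setwise, then
$$h/4\le\Delta\le 4h,$$
and the constant in the upper bound cannot be reduced.
\item[(ii)] If $P$ and all $P_n$ are atomless and $P_n\to P$ on an algebra that generates $\FF$, for example by weak convergence on a metric space, then
$$h/6\le\Delta\le 12h.$$
\end{enumerate}
Both lower bounds remain valid if $\AA$ and $\BB$ are each required to be generated by a single event.
\end{theorem}

For discrete variables it is known that $\beta_P\le4\Vert P-Q\Vert$ whenever the conditional independence holds under $Q$ \citep[Section~2.1]{canonne:18}. In a setwise limit, (i) replaces the total variation distance by the squared Hellinger distance, which can be quadratically smaller.

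The proof rests on four lemmas. The first gives the upper bounds.

\begin{lemma}\label{lem:upper}
Let the algebras $\AA_0,\BB_0,\HH_0$ generate $\AA,\BB,\HH$, and suppose that $\limsup_n|P_n(F)-P(F)|\le d$ for each $F$ in the algebra generated by $\AA_0\cup\BB_0\cup\HH_0$. Let $a_n$ and $b_n$ be the affinities of $P_n$ and $P$ on $\AA\vee\HH$ and on $\BB\vee\HH$. If $\AA\cip\BB\cd\HH$ under every $P_n$, then
$$\beta_P(\AA,\BB\cd\HH)\le 2\liminf_{n\to\infty}\sqrt{(1-a_n^2)(1-b_n^2)}+4d.$$
\end{lemma}
\begin{proof}
By approximation in $P$-measure, it suffices to consider partitions $(A_i)$ in $\AA_0$ and $(B_j)$ in $\BB_0$. Let $K=(P(A_i\cd\HH))_i$ and $L=(P(B_j\cd\HH))_j$, and define $K^n,L^n$ likewise from $P_n$. We choose versions that are probability vectors everywhere. Put $c_{ij}=P(A_i\cap B_j\cd\HH)-K_iL_j$.

Given $\varepsilon>0$, choose $\HH_0$-simple probability vectors $\tilde K,\tilde L$ and $\HH_0$-simple functions $s_{ij}$ with $|s_{ij}|\le1$ such that
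$$\E\Vert K-\tilde K\Vert\le\varepsilon,\quad \E\Vert L-\tilde L\Vert\le\varepsilon,\quad \sum_{i,j}\E (s_{ij}c_{ij})\ge\sum_{i,j}\E|c_{ij}|-\varepsilon .$$
Let $W=\sum_{i,j}s_{ij}(\one_{A_i}-\tilde K_i)(\one_{B_j}-\tilde L_j)$. Then $|W|\le4$, and the finitely many distinct sets $\{W>s\}$ lie in the algebra of the hypothesis. Integrating over $s\in[-4,4]$ gives $\limsup_n|\E_nW-\E W|\le8d$. Conditioning on $\HH$ yields
$$\E W=\sum_{i,j}\E\bigl[s_{ij}\{c_{ij}+(K_i-\tilde K_i)(L_j-\tilde L_j)\}\bigr]\ge\sum_{i,j}\E|c_{ij}|-5\varepsilon .$$
Under $P_n$ the conditional covariances vanish, so the same calculation gives
$$\E_nW\le4\,\E_n\bigl(\Vert K^n-\tilde K\Vert\,\Vert L^n-\tilde L\Vert\bigr)\le4\bigl(\E_n\Vert K^n-\tilde K\Vert^2\;\E_n\Vert L^n-\tilde L\Vert^2\bigr)^{1/2}.$$

Let $p_n,p$ be densities of the restrictions of $P_n,P$ to $\HH$ with respect to a measure $\lambda$ on $\HH$. For probability vectors, the Cauchy--Schwarz inequality gives $|\rho(x,y)-\rho(x,z)|\le(2\Vert y-z\Vert)^{1/2}$. Restricting to the $\sigma$-algebra generated by $\HH$ and the $A_i$, and applying Cauchy--Schwarz again, we obtain
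$$a_n\le\int\rho(K^n,K)\sqrt{p_np}\,\dd\lambda\le\bigl\{\E_n\rho(K^n,\tilde K)^2\bigr\}^{1/2}+\sqrt{2\varepsilon}.$$
Hence, by (\ref{eq:lecam}),
$$\E_n\Vert K^n-\tilde K\Vert^2\le1-\E_n\rho(K^n,\tilde K)^2\le1-a_n^2+2\sqrt{2\varepsilon},$$
and similarly for $L^n$ and $b_n$. Combine these estimates, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

For the lower bounds we need one $\sigma$-algebra $\HH$ that gives exact conditional independence under infinitely many measures. We shall treat the measures one at a time. The next lemma allows each new measure to be handled without disturbing the earlier ones.

A \emph{profile} is a vector $x$ of rational numbers $x_1\ge\cdots\ge x_m>0$ with sum $m$. We write
$$\bar x_k=\frac1m\sum_{j=1}^kx_j,\qquad M_x(\theta)=\frac1m\sum_{j=1}^mx_j^\theta .$$

\begin{lemma}\label{lem:split}
Let $Q$ be atomless on $C$, and let $f_n\ge0$ satisfy $\int_Cf_n\,\dd Q\to Q(C)>0$. Let $x$ be a profile and $\delta>0$. Suppose that each $G\subseteq C$ with $Q(G)>0$ has, for all large $n$, a partition $G_1^n,\ldots,G_m^n$ into sets of equal $Q$-measure with
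\begin{equation}\label{eq:spread}
\int_{G_1^n\cup\cdots\cup G_k^n}f_n\,\dd Q\ge(\bar x_k+\delta)\,Q(G),\qquad 0<k<m.
\end{equation}
Let $V$ be a finite-dimensional subspace of $L_1(C,Q)$. Then, for all large $n$, every $y\prec x$ admits a partition $C_1,\ldots,C_m$ of $C$ such that, for all $j$ and all $g\in V$,
$$\int_{C_j}g\,\dd Q=\frac1m\int_Cg\,\dd Q,\qquad\int_{C_j}f_n\,\dd Q=\frac{y_j}m\int_Cf_n\,\dd Q.$$
\end{lemma}
\begin{proof}
All integrals are over $C$ with respect to $Q$. Call $(\varphi_1,\ldots,\varphi_m)$ admissible if $\varphi_j\ge0$, $\sum_j\varphi_j=1$, and $\int(\varphi_j-1/m)g=0$ for all $g\in V$. Let $Y_n$ be the set of vectors $(m\int\varphi_jf_n/\int f_n)_j$ arising from admissible systems. It is convex and invariant under permutations. By (F1) and (F4), it suffices to find, for large $n$, some $y^*\in Y_n$ with $x\prec y^*$.

Take a basis $(g_l)$ of $V$ and bounded functions $e_l$ such that $\int e_ig_l$ is $1$ for $i=l$ and $0$ otherwise. Fix $0<\eta<\delta/m$. Choose a finite partition of $C$ into sets $G$ of positive measure, and functions $\tilde g_l$ that are constant on each of them, such that
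$$\sum_l\sup|e_l|\int|g_l-\tilde g_l|\le\eta.$$
For large $n$, let $F_j$ be the union of the sets $G_j^n$ over this partition, and put
$$u_j=\one_{F_j}-\frac1m,\qquad v_j=\sum_le_l\int u_jg_l,\qquad\varphi_j=\frac{\one_{F_j}-v_j+\eta}{1+m\eta}.$$
Since $\int u_j\tilde g_l=0$ and $|u_j|\le1$, we have $|v_j|\le\eta$, and hence $\varphi_j\ge\one_{F_j}/(1+m\eta)$. Also $\sum_jv_j=0$, and $\varphi_j-1/m=(u_j-v_j)/(1+m\eta)$ annihilates $V$. The system is therefore admissible. By (\ref{eq:spread}), its vector $y^*$ satisfies
$$\frac1m\sum_{j=1}^ky_j^*\ge\frac{\bar x_k+\delta}{1+m\eta}\cdot\frac{Q(C)}{\int f_n},\qquad0<k<m.$$
As $m\eta<\delta$ and $\bar x_k\le1$, the right-hand side exceeds $\bar x_k$ for large $n$. Thus $x\prec y^*$.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $S\in\FF$, and let $Q\le P$ be a measure such that $P_n(F\cap S)\to Q(F)$ for all $F\in\FF$. Then
$$4\Delta\ge Q(\Omega)-\liminf_{n\to\infty}\rho(P_n,P).$$
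\end{lemma}
\begin{proof}
We may assume that $Q\ne0$ and that $\rho(P_n,P)$ converges to its lower limit $\rho_0$. Remove from $S$ a $Q$-null set that carries the $Q$-singular parts of $P$ and of all $P_n$. The hypothesis is unchanged, $Q$ is concentrated on $S$, and on $S$ the measures $P_n$ and $P$ have $Q$-densities $f_n$ and $f\ge1$.

\emph{Step 1: the oscillation of the densities.}
The $f_n$ converge weakly to $1$ in $L_1(Q)$, so they are uniformly integrable. Pass to a subsequence as in (F3), and put $r(\omega)=\int\sqrt z\,\nu_\omega(\dd z)$. By uniform integrability, $\nu_\omega$ has mean $1$ almost everywhere, and we may assume that this holds everywhere. Moreover $\int_G\sqrt{f_n}\,\dd Q\to\int_Gr\,\dd Q$ for all $G$. Thus $r\le1$ and, since $f\ge1$,
\begin{equation}\label{eq:r}
\int r\,\dd Q\le\rho_0 .
\end{equation}
On an atom of $Q$ the $f_n$ are almost everywhere equal to constants that tend to $1$, so $r=1$ almost everywhere there. Hence $Q$ is atomless on $\{r<1\}$. We may assume that this set has positive measure, as otherwise (\ref{eq:r}) makes the assertion trivial.

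For a law $\nu$ on $[0,\infty)$ with finite mean and non-increasing quantile function $q_\nu$, let
$$\Lambda(\nu,s)=\int_0^sq_\nu(u)\,\dd u=\min_{c\ge0}\Bigl\{cs+\int(z-c)^+\,\nu(\dd z)\Bigr\},\qquad0<s<1.$$
Let $\nu_{n,G}$ be the law of $f_n$ under $Q(\cdot\cd G)$, and let $\nu_G$ be its weak limit. The quantile functions converge almost everywhere. Fatou's lemma and the second expression for $\Lambda$ therefore give
\begin{equation}\label{eq:lorenz}
\liminf_{n\to\infty}\Lambda(\nu_{n,G},s)\ge\Lambda(\nu_G,s)\ge\int\Lambda(\nu_\omega,s)\,Q(\dd\omega\cd G).
\end{equation}

Fix $\varepsilon>0$. We claim that whenever $r(\omega)<1$ there are a profile $x$ and a rational $\delta>0$ with
\begin{equation}\label{eq:profile}
M_x(1/2)<\min\{1,r(\omega)+\varepsilon\},\qquad\Lambda(\nu_\omega,k/m)\ge\bar x_k+2\delta\quad(0<k<m).
\end{equation}
Indeed, $q_{\nu_\omega}$ is non-constant with integral $1$, so $\Lambda(\nu_\omega,s)>s$ on $(0,1)$. Let $z_j$ be the average of $q_{\nu_\omega}$ over $((j-1)/m,j/m)$. The resulting step functions converge to $q_{\nu_\omega}$ in $L_1$, so $m^{-1}\sum_j\sqrt{z_j}\to r(\omega)$. For large $m$ and small $\eta>0$, the vector $x_j=(1-\eta)z_j+\eta$ satisfies the first inequality in (\ref{eq:profile}), and $\bar x_k<\Lambda(\nu_\omega,k/m)$ for $0<k<m$. These strict inequalities persist for a nearby profile, which proves the claim.

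There are only countably many pairs $(x,\delta)$, and (\ref{eq:profile}) is a measurable condition on $\omega$. We can thus find a finite family $\Pi_0$ of disjoint sets $U\subseteq S\cap\{r<1\}$ of positive $Q$-measure, covering $\{r<1\}$ up to $Q$-measure $\varepsilon$, such that (\ref{eq:profile}) holds throughout each $U$ with a single pair $(x,\delta)$.

If $G\subseteq U$ has positive measure, cut it into $m$ parts of equal $Q$-measure in decreasing order of $f_n$, using atomlessness to break ties. The integral of $f_n$ over the first $k$ parts is $Q(G)\Lambda(\nu_{n,G},k/m)$. By (\ref{eq:lorenz}) and (\ref{eq:profile}), condition (\ref{eq:spread}) holds for large $n$. So Lemma~\ref{lem:split} applies to every subset of $U$ of positive measure.

\emph{Step 2: the construction.}
For each $U\in\Pi_0$, with its profile $x$, choose $t=t_U$ such that
$$M_x(1/2)<t<\min\{1,M_x(1/2)+\varepsilon\}.$$
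By (F1), split $U$ into sets $U^{00},U^{01},U^{10},U^{11}$ whose masses under both $P$ and $Q$ are proportional to $(1,t,t,1)$. Let
$$A=\bigcup_U(U^{10}\cup U^{11}),\qquad B=\bigcup_U(U^{01}\cup U^{11}).$$
For $H\subseteq U$ and a measure $R$, write $H^{ab}=H\cap U^{ab}$, and let $R[H]$ be the $2\times2$ table with entries $R(H^{ab})$.

We construct indices $n_1<n_2<\cdots$ and successive finite refinements $\Pi_1,\Pi_2,\ldots$ of $\Pi_0$. At stage $k$, each $H\in\Pi_{k-1}$ is split into $H_1,\ldots,H_m$, where $m$ is the length of the profile of the set $U\supseteq H$, so that for all $j$
\begin{align}
R[H_j]&=R[H]/m\quad\text{for }R=Q,P,P_{n_1},\ldots,P_{n_{k-1}},\label{eq:keep}\\
\det P_{n_k}[H_j]&=0.\label{eq:new}
\end{align}

To do so, define for $0\le\theta\le1$
$$x_j(\theta)=x_j^\theta/M_x(\theta),\qquad\kappa(\theta)=M_x(\theta/2)^2/M_x(\theta).$$
The vectors $x(\theta)$ and $x$ are non-increasing and have equal sums, and $x_j(\theta)/x_j$ is non-decreasing in $j$. Hence $x(\theta)\prec x$. Further,
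\begin{equation}\label{eq:power}
x_j(\theta)\,x_j(0)=\kappa(\theta)\,x_j(\theta/2)^2,
\end{equation}
and $\kappa$ is continuous with $\kappa(1)=M_x(1/2)^2<t^2<1=\kappa(0)$.

Let $H\in\Pi_{k-1}$. By the earlier stages, $Q[H]$ is a positive multiple of $Q[U]$, and by hypothesis $P_n[H]\to Q[H]$. So for large $n$ there is $\theta=\theta(n,H)$ with
\begin{equation}\label{eq:odds}
P_n(H^{01})P_n(H^{10})=\kappa(\theta)\,P_n(H^{00})P_n(H^{11}).
\end{equation}
Let $V$ be spanned by $1,f,f_{n_1},\ldots,f_{n_{k-1}}$. Choose $n=n_k$, larger than all earlier indices, such that (\ref{eq:odds}) can be solved for every $H\in\Pi_{k-1}$ and the conclusion of Lemma~\ref{lem:split} holds on each of the finitely many sets $H^{ab}$. Apply that lemma to $H^{00},H^{01},H^{10},H^{11}$ with
$$y=x(\theta),\quad x(\theta/2),\quad x(\theta/2),\quad x(0),$$
respectively, and let $H_j$ be the union of the four $j$th parts. Then (\ref{eq:keep}) holds by the choice of $V$, and (\ref{eq:new}) follows from (\ref{eq:power}) and (\ref{eq:odds}).

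\emph{Step 3: the limit.}
Let $\HH$ be generated by all the $\Pi_l$, and fix $k$. By (\ref{eq:keep}) and (\ref{eq:new}), $\det P_{n_k}[H]=0$ for all $H\in\Pi_l$ with $l\ge k$. Neither $A$ nor $B$ meets the complement of $\bigcup U$. Thus $A$ and $B$ are conditionally independent given $\sigma(\Pi_l)$ under $P_{n_k}$ for all $l\ge k$. Martingale convergence shows that $\sigma(A)\cip\sigma(B)\cd\HH$ under $P_{n_k}$.

Under $P$, (\ref{eq:keep}) shows that the conditional table on $U$ is $(1,t,t,1)/(2+2t)$ given each $\sigma(\Pi_l)$, and hence also given $\HH$. The conditional covariance is its determinant, $(1-t)/\{4(1+t)\}$. Since $P\ge Q$ and $t_U<r+2\varepsilon$ on $U$,
\begin{align*}
\beta_P(\sigma(A),\sigma(B)\cd\HH)&=\sum_UP(U)\frac{1-t_U}{2(1+t_U)}\ge\frac14\sum_UQ(U)(1-t_U)\\
&\ge\frac14\Bigl\{\int(1-r)\,\dd Q-3\varepsilon\Bigr\}.
\end{align*}
The result follows from (\ref{eq:r}) on letting $\varepsilon\to0$.
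\end{proof}

Without setwise convergence, mass may also concentrate on small sets. Suppose that $P_n\to P$ on a generating algebra, and apply (F2) to the densities with respect to $\mu=P+\sum_n2^{-n}P_n$. Every subsequence then has a further subsequence, again written $P_n$, with disjoint sets $D_n$ and a measure $Q$ such that
\begin{equation}\label{eq:decomp}
P_n(F\setminus D_n)\to Q(F)\quad(F\in\FF),\qquad P_n(D_n)\to d=1-Q(\Omega),
\end{equation}
and the measures $P_n(\cdot\setminus D_n)$ have uniformly integrable $\mu$-densities. We have $Q\le P$ on the generating algebra, and hence on $\FF$ by the monotone class theorem. Since $P_n(F)-P(F)=P_n(F\cap D_n)-(P-Q)(F)+o(1)$, it follows that
\begin{equation}\label{eq:d}
\limsup_{n\to\infty}|P_n(F)-P(F)|\le d\qquad(F\in\FF).
\end{equation}

\begin{lemma}\label{lem:conc}
In the setting of (\ref{eq:decomp}), suppose that $P$ and all $P_n$ are atomless and that $d>0$. For each $\varepsilon>0$ there are events $A,B$ that are independent under all but finitely many members of the subsequence, while
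$$P(A\cap B)-P(A)P(B)\ge d/4-\varepsilon.$$
In particular, $\Delta\ge d/2$.
\end{lemma}
\begin{proof}
The measure $\mu$ is atomless. Applying (F1) on each $D_n$ and on the complement of their union, we find $B$ with
$$P(B)=1/2,\qquad Q(B)=(1-d)/2,\qquad P_n(B\cap D_n)=P_n(D_n)/2\quad\text{for all }n.$$
Then $P_n(B)\to1/2$. The signed measures $\gamma_n(F)=P_n(F\cap B)-P_n(F)P_n(B)$ satisfy $|\gamma_n(F)|\le P_n(F)$ and
$$\gamma_n(D_n\setminus B)\to-d/4,\qquad\gamma_n(D_n\cap B)\to d/4 .$$
By (F1), choose $G\subseteq B$ with $P(G)=d/2$ and $Q(G)=d(1-d)/2$. Let $T=\bigcup_{n\ge N}D_n$. As $\mu(T)\to0$ for $N\to\infty$, uniform integrability lets us fix $N$ such that $P(T)\le\varepsilon$ and $P_n(T\setminus D_n)\le d^2/8$ for all $n$. Note that
$$\gamma_n(G\setminus T)\to Q(G\setminus T)/2\in[0,\,d(1-d)/4].$$

For $n\ge N$, take sets $I_n(s)$, $0\le s\le1$, that increase from $\emptyset$ to $D_n$ with $\mu(I_n(s))=s\mu(D_n)$. For $t=(t_n)_{n\ge N}$ with entries in $[0,1]$, put
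$$A(t)=(G\setminus T)\cup\bigcup_{n\ge N}\bigl\{(D_n\setminus B)\,\triangle\,I_n(t_n)\bigr\}.$$
Each map $t\mapsto\gamma_n(A(t))$ is continuous in the product topology, because $\sum_k\mu(D_k)<\infty$ and $P_n\ll\mu$. Split $A(t)$ into its parts in $\Omega\setminus T$, $D_n$ and $T\setminus D_n$. Uniformly in the other coordinates, we get
\begin{align*}
\gamma_n(A(t))&\le d(1-d)/4-d/4+d^2/8+o(1)=-d^2/8+o(1)&&\text{if }t_n=0,\\
\gamma_n(A(t))&\ge d/4-d^2/8+o(1)&&\text{if }t_n=1.
\end{align*}
The sign conditions in (F5) therefore hold for all $n$ beyond some $N'\ge N$. Thus any finitely many of the equations $\gamma_n(A(t))=0$, $n\ge N'$, have a common solution, and by compactness all of them do. The corresponding $A=A(t)$ is independent of $B$ under $P_n$ for all $n\ge N'$, whereas
$$P(A\cap B)-P(A)P(B)=\frac{P(A\cap B)-P(A\setminus B)}2\ge\frac{P(G)-2P(T)}2\ge\frac d4-\varepsilon .$$
Taking $\HH$ trivial gives $\Delta\ge d/2$.
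\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho_n=\rho(P_n,P)$.

(i) The lower bound is Lemma~\ref{lem:osc} with $S=\Omega$ and $Q=P$. If $\AA\cip\BB\cd\HH$ holds along a subsequence, apply Lemma~\ref{lem:upper} to it with $d=0$. Since $a_n,b_n\ge\rho_n$, we obtain $\beta_P(\AA,\BB\cd\HH)\le2\liminf_n(1-\rho_n^2)\le4h$.

To see that $4$ is optimal, let $0<p,\eta,w<1$. Let $R_0$ be the law of two independent Bernoulli$(p)$ variables, let $R_1$ be the point mass at $(1,1)$, and put $R=(1-\eta)R_0+\eta R_1$. Under $P$, let $(X,Y)$ have law $R$ and be independent of a sequence $Z=(Z_k)$ of independent Bernoulli$(w)$ variables. Under $P_n$, change the law of $Z_n$ to Bernoulli$(\eta)$, and let $(X,Y)$ have conditional law $R_{Z_n}$ given $Z$. Then $X\cip Y\cd Z$ under every $P_n$. The densities $\dd P_n/\dd P$ are uniformly bounded, and $P_n=P$ on $\sigma(X,Y,Z_1,\ldots,Z_{n-1})$, so $P_n\to P$ setwise on $\sigma(X,Y,Z)$. We have
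$$\rho_n=\sqrt{(1-\eta)(1-w)}\,\rho(R_0,R)+\sqrt{\eta w}\,\rho(R_1,R),$$
and the maximizing $w$ gives, as $\eta\to0$,
$$\rho_n^2=(1-\eta)\rho(R_0,R)^2+\eta\rho(R_1,R)^2=1-\eta(1-p^2)+O(\eta^2).$$
On the other hand, $\beta_P(\sigma(X),\sigma(Y)\cd\sigma(Z))=2\eta(1-\eta)(1-p)^2$. Its ratio to $h$ tends to $4(1-p)/(1+p)$, which is arbitrarily close to $4$ for small $p$.

(ii) Suppose that $\AA\cip\BB\cd\HH$ holds along a subsequence, and pass to a further one as in (\ref{eq:decomp}). By Cauchy--Schwarz, $\rho_n\le P(D_n)^{1/2}+\{1-P_n(D_n)\}^{1/2}$. As $P(D_n)\to0$, this gives $d\le\liminf_n(1-\rho_n^2)\le2h$. Lemma~\ref{lem:upper} and (\ref{eq:d}) now yield $\beta_P(\AA,\BB\cd\HH)\le4h+4d\le12h$.

For the lower bound, take a subsequence as in (\ref{eq:decomp}) along which $1-\rho_n\to h$. Lemma~\ref{lem:osc} applies with $S=\Omega\setminus\bigcup_{n\ge N}D_n$ and the measure $Q(\cdot\cap S)$, so $4\Delta\ge Q(S)-1+h$. Letting $N\to\infty$ gives $4\Delta\ge h-d$. By Lemma~\ref{lem:conc} we have $d\le2\Delta$, and hence $h\le6\Delta$.

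Finally, the $\sigma$-algebras $\AA$ and $\BB$ in Lemmas~\ref{lem:osc} and~\ref{lem:conc} are generated by single events.
\end{proof}

The theorem yields the following characterizations of convergence.

\begin{corr}\label{cor:iff}
Under the assumptions of either part of Theorem~\ref{thm:main}, $P_n\to P$ in total variation if and only if every relation $\AA\cip\BB\cd\HH$ that holds under infinitely many $P_n$ holds under $P$. Under the assumptions of part (ii), $P_n\to P$ setwise if and only if any two events that are independent under infinitely many $P_n$ are independent under $P$.
\end{corr}
\begin{proof}
The first assertion says that $h=0$ if and only if $\Delta=0$. Setwise convergence clearly preserves independence. If it fails, then $|P_n(F)-P(F)|$ is bounded away from zero along a subsequence, for some $F$. By (\ref{eq:d}), a further subsequence satisfies (\ref{eq:decomp}) with $d>0$, and Lemma~\ref{lem:conc} applies.
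\end{proof}

We also obtain a converse to the corollary on densities in \citet{lauritzen:24}.

\begin{corr}
Let $P_n$ and $P$ have Lebesgue densities $f_n$ and $f$ on $\mathbb{R}^k$, and suppose that $P_n\to P$ weakly. Then $P$ inherits every conditional independence of $\sigma$-algebras of Borel sets that holds under infinitely many $P_n$ if and only if every subsequence of $(f_n)$ has a further subsequence converging to $f$ almost everywhere.
\end{corr}
\begin{proof}
Convergence in $L_1$ implies the condition on the densities, and Scheff\'e's theorem gives the reverse implication. The measures are atomless, so Corollary~\ref{cor:iff} applies.
\end{proof}

Note that the $\sigma$-algebras in the lower bounds depend on the sequence. A single prescribed relation may well survive without convergence in total variation, as in the results cited in the introduction. For the three coordinates of a product of separable metric spaces, Lemma~\ref{lem:upper} applies with $d=0$ under weak convergence, with or without atoms, on taking the algebras of continuity sets of the limiting marginals.

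Note also that ``infinitely many'' cannot be replaced by ``all'' in Corollary~\ref{cor:iff}. Let $P$ be Lebesgue measure on $[0,1]$, let $\xi_k$ be the Rademacher functions, and let $P_n$ run through the densities $g=1+s\xi_k$ with $s\in\{1/4,1/2,3/4\}$ and $k=1,2,\ldots$. Then $P_n\to P$ setwise and $\Vert P_n-P\Vert\ge1/8$. Conditional independence of events $A,B$ under the density $g$ means that
$$\E(g\one_{A\cap B}\cd\HH)\,\E(g\cd\HH)=\E(g\one_A\cd\HH)\,\E(g\one_B\cd\HH)\quad\text{almost surely}.$$
Both sides have degree at most two in $s$. If they agree for three values of $s$, they agree for $s=0$.

Nor can the assumption of atomlessness be dropped from part (ii). On the real line,
$$P_n=(\delta_0+\delta_{1/(n+1)})/4+\delta_1/2\ \to\ P=(\delta_0+\delta_1)/2$$
weakly, with $h>0$. If $\AA\cip\BB\cd\HH$ fails under $P$, then $\HH$ does not separate $0$ from $1$, while some $A\in\AA$ and $B\in\BB$ both contain $1$ but not $0$. Under $P_n$, the conditional table of $A$ and $B$ at these points has two positive diagonal entries and at most one positive off-diagonal entry. So the relation fails under every $P_n$ as well, and $\Delta=0$.

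\section{Acknowledgements}
The idea of hiding dependence in the fine structure of the conditioning variable appears in \citet{shah:20} and \citet{sutherland:26}. In the example of the latter, the limiting dependence is already quadratic in the total variation distance. Lemma~\ref{lem:conc} is related to the theorem of \citet{chen:97} that an atomless probability measure is determined by its independent events. The relation $x(\theta)\prec x$ is a known property of the Lorenz order \citep{fellman:76}, and the separation of oscillation from concentration is a standard device in the study of weak convergence in $L_1$.

\end{document}
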